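# Learning and partial derivatives, without queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every homogeneous polynomial of degree $d$ in $n$ variables whose partial derivatives span a space of dimension $R$ can be recovered from random Gaussian examples in time $\mathrm{poly}(n,R,2^d,\log 1/\epsilon)$. No genericity, positivity or conditioning is assumed. In particular, homogeneous depth-three arithmetic circuits of polynomial size and logarithmic degree, and tensors of polynomial rank and logarithmic order, are learnable in polynomial time. This was known with membership queries (Klivans and Shpilka, 2006), while the best worst-case bound from random examples was $n^{O(\log n)}$. The algorithm tolerates independent label noise.

In a second part, we remove homogeneity when the examples vary slightly in scale, a Gaussian form of the "learning from diversity" model of Kalai, Samorodnitsky and Teng. Without such variation, we show that noisy inhomogeneous polynomials are hard for statistical query algorithms.

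## 1 Introduction

Many classes of functions can be learned by an algorithm that chooses its own inputs, but have resisted algorithms that see only random examples. Kalai, Samorodnitsky and Teng [13] closed this gap for decision trees and DNFs by perturbing the input distribution. We study the same gap for arithmetic circuits.

For a real polynomial $f$, let $\dim\partial f$ be the dimension of the span of $f$ and its partial derivatives of all orders. This is the complexity measure of Nisan and Wigderson [19]. It is small for two basic classes of degree-$d$ polynomials.

* A sum of $k$ powers of linear forms, such as a symmetric tensor of rank $k$, has $\dim\partial f\le k(d+1)$. So does any two-layer network of width $k$ with polynomial activations.
* A *depth-three circuit*, meaning a sum of $k$ products of at most $d$ affine forms, has $\dim\partial f\le k2^d$. This covers all tensors of rank $k$, and all polynomials that are $k$-sparse in an unknown basis.

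Building on Beimel *et al* [3], Klivans and Shpilka [16] showed how to learn $f$ with queries in time $\mathrm{poly}(n,d,\dim\partial f)$.

From random examples, linear regression takes time $n^{O(d)}$. Faster algorithms have needed further structure. Andoni *et al* [1] and Kalai *et al* [13] require sparsity in a known basis. Chen and Meka [5] learn nondegenerate polynomials of $r$ hidden directions, with a running time that contains the factor $r^{O(d)}$. This gives no saving for a sum of $n$ powers, which may depend on every direction. Diakonikolas and Kane [9] handle sums of many nonlinear units but need positive coefficients, as does the recent fully polynomial algorithm for ReLUs [8]. With arbitrary signs, all low-order correlations with the label can vanish, and correlational statistical query algorithms need superpolynomial time [10]. For arbitrary low-rank symmetric tensors, Kızıldağ [15] gives information-theoretic recovery guarantees, by rank minimization.

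### 1.1 Gaussian examples

Let $\gamma_t=N(0,t^2I_n)$. The target $f$ has degree at most $d$, with $\dim\partial f\le R$ and $\mathrm E_{\gamma_1}[f^2]\le B^2$. The learner receives independent pairs $(x,f(x)+\xi)$ with $x\sim\mathcal D$. The noise $\xi$ is independent of $x$, has mean zero, and satisfies $\mathrm E[\xi^8]\le\sigma^8$. The bounds $d,R,B,\sigma$ are given.

Write $f(x)=\sum_p\langle T_p,x^{\otimes p}\rangle/\sqrt{p!}$ with $T_p$ symmetric. We say that the learner *recovers $f$ to accuracy $\epsilon\le B$* if it outputs both of the following:

* tensors $H_p$ with $\|H_p-T_p\|\le\epsilon$, as tensor trains (algebraic branching programs) of width at most $R$;
* an efficient randomized predictor for $f$ with mean squared error at most $\epsilon^2$ over $\mathcal D$.

**Theorem 1.** *There is an algorithm that, with probability $\ge1-\delta$, recovers any homogeneous target of degree $d$ to accuracy $\epsilon$ over $\gamma_1$. Its running time and sample size are*
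$$\mathrm{poly}\big(n,\ R,\ 2^d,\ \log(B/\epsilon),\ \sigma/\epsilon,\ \log(1/\delta)\big).$$

With noise, exponential dependence on $d$ is unavoidable. The unit-norm targets $\pm x_1^d/\sqrt{(2d-1)!!}$ have magnitude at most $2^{-d}$ except with probability $e^{-\Omega(d)}$. Under $N(0,1)$ noise, telling them apart takes $2^{\Omega(d)}$ examples.

Without noise, the accuracy is high enough to answer queries exactly.

**Corollary 2.** *If $\sigma=0$ and the homogeneous target has integer coefficients, then with probability $\ge1-\delta$ it can be evaluated exactly at all rational points of bit length $b$. This uses only Gaussian examples, and time $\mathrm{poly}(n,R,2^d,\log B,b,\log(1/\delta))$ for training and for each evaluation.*

*Proof.* If $D$ is a common denominator of $x$, then $D^df(x)$ is an integer. Theorem 1 gives it to within $\epsilon D^d\|x\|^d$. Take $\epsilon=2^{-\Theta(bd)}$ and round. □

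Thus reconstruction algorithms that use queries to output a circuit of the original form, such as [4, 14], can be run from random examples.

### 1.2 Overview of the approach

Take orthonormal $u,v$ and let $f(x)=\mathrm{Re}\,(u\cdot x+i\,v\cdot x)^d$. Then $\dim\partial f\le2d$, yet $f$ is uncorrelated with every polynomial of lower degree. Its square, however, contains the term $\frac12((u\cdot x)^2+(v\cdot x)^2)^d$, which reveals the hidden plane at degree two. Squaring the residual is the device used for sparse polynomials in [13], and it also appears in [1]. Those algorithms then find a monomial one variable at a time. Here there is no preferred basis, and knowing the relevant directions does not help when they span $\mathbb R^n$.

**Following the trace.** Let $e$ be the current residual, and suppose it is homogeneous. Up to normalization, $\mathrm E[e^2]$ is the full trace of the coefficient tensor of $e^2$, and the Hermite coefficients of $e^2$ are its partial traces. Each partial trace is a matrix of low rank. The trace of a low-rank matrix is carried by a small subspace, *whatever the signs of its eigenvalues*. We can therefore undo the traces one pair of indices at a time, keeping a small subspace and losing almost none of $\mathrm E[e^2]$. We end with a succinct tensor correlated with $e^2$, and from it we extract one correlated with $e$.

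Nested subspaces of tensor powers were used by Liu and Li [17] and in [9]. There, positivity ensures that the subspaces contain the hidden components. Ours need not contain them, and preserve only the trace.

**Keeping the rank small.** Ordinary boosting fails at this point. Adding weak hypotheses raises the rank of the residual, which weakens the next step. Instead, we treat each correlated tensor as a counterexample, in the spirit of [3], and refit at rank $R$. The determinant potential from linear bandits [7] bounds the number of rounds without reference to a condition number. Related spanning arguments appear in query learning of low-rank sequence models [18].

**Reaching high accuracy.** We evaluate hypotheses by a discrete form of Itô's multiple integral [12]. Without label noise, every sampling error is then proportional to the current error, so each halving of the error has polynomial cost.

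### 1.3 Part II: Learning from diversity of scale

In the diversity model of [13], each Boolean example has its own random bias. The Gaussian counterpart gives each example its own scale, as when recordings differ in volume. For $c\in(0,1/2]$, let
$$\rho_c=\frac1{2c}\int_{1-c}^{1+c}\gamma_t\,dt .$$

**Theorem 3.** *Fix any constant $c\in(0,1/2]$. Over $\rho_c$, the conclusion of Theorem 1 holds for all targets, homogeneous or not.*

A *statistical query* of tolerance $\tau$ returns the expectation of a chosen function $Q(x,y)\in[-1,1]$ to within $\tau$. Our algorithm uses examples only to estimate expectations, so this is a natural model in which to test its hypotheses.

**Theorem 4.** *For every $L$ there is a $d$ with the following property for all large $n$. Under $N(0,1)$ noise, no algorithm making $n^L$ statistical queries of tolerance $n^{-L}$ attains mean squared error below $1/4$, with probability $1/2$, on all targets of norm $O(1)$ in either of these classes:*

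*(a) sums of at most $n$ terms $a(w\cdot x)^j$ with $j\le d$, over $\gamma_1$, or over $\rho_c$ with $c\le n^{-1/4}$;*

*(b) homogeneous degree-$d$ sums of at most $n$ products of linear and quadratic forms in $2n$ variables, over the standard Gaussian.*

So, for these algorithms, diversity is needed in Theorem 3, and Theorem 1 does not extend from depth three to depth four.

### 1.4 Organization

Section 1.5 fixes notation, and Section 1.6 describes what can be estimated from examples. Sections 1.7 and 1.8 find a tensor correlated with the residual. Sections 1.9 and 1.10 turn this into a learning algorithm and prove Theorem 1. Section 2 treats diversity. The estimation lemmas and the lower bound are proved in the appendices.

### 1.5 Preliminaries

Constants in $O(\cdot)$ may depend on $c$, and $g$ denotes a standard Gaussian vector. We count real arithmetic operations, treating singular value decompositions, one-dimensional integrals and sampling as exact.

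**The scale oracle.** Given $t\in[1-c,1]$, a *scale oracle* returns $(tg,f(tg)+\xi)$. The noise is as in Section 1.1, though its law may depend on $t$. For homogeneous $f$, the map $(g,y)\mapsto(tg,t^dy)$ provides such an oracle with $c=1/2$. From now on we use only this oracle, and $f$ need not be homogeneous. We assume $d\ge2$ and $n\ge d^2$, appending independent dummy coordinates if necessary.

**Tensors.** For $A\in(\mathbb R^n)^{\otimes j}$, $\|A\|$ is the Euclidean norm. The *flattening* of $A$ along a set $S$ of positions is the matrix whose rows are indexed by the indices in $S$. We write $A^{(p)}$ for the flattening along the first $p$ positions. We write $\operatorname{tr}A$ for the contraction of the last two indices, so $\|\operatorname{tr}A\|\le\sqrt n\|A\|$, and $\operatorname{Tr}$ for the trace of a matrix.

A *train* of width $w$ is a representation $A[i_1,\dots,i_j]=G_1(i_1)\cdots G_j(i_j)$ by matrices with at most $w$ rows and columns. Sums, tensor products, inner products, $\operatorname{tr}$, and swaps of adjacent indices take polynomial time. So does the singular value decomposition of $A^{(p)}$, which has at most $w$ terms, with singular vectors that are trains of width at most $w$ [21]. We may also interleave two trains, or contract one against a subsequence of the positions of another. Both are done by taking Kronecker products of the matrices, which multiplies the widths.

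A *chain* is a sequence of subspaces $V_0=\mathbb R$, $V_p\subseteq V_{p-1}\otimes\mathbb R^n$. Each is stored by the coordinates of an orthonormal basis. Every vector of $V_{p-1}\otimes\mathbb R^n$ is then a train of width at most $\max_i\dim V_i$. Let $\Pi_p$ project onto $V_p$, and let $Q_p=\Pi_{p-1}\otimes I-\Pi_p$. Each $Q_p$ is an orthogonal projection, and
$$I-\Pi_j=\sum_{p=1}^jQ_p\otimes I.\tag{1}$$

**Arrays.** An *array* is a family $A=(A_{j,m})$ in which $A_{j,m}$ has order $j$. The indices satisfy $j+2m\le d$, or $j+2m\le2d$ when we deal with squares. Put $\|A\|=\max\|A_{j,m}\|$. We identify a polynomial $F$ with the array
$$F_{j,m}=\frac{\nabla^j\Delta^mF(0)}{\sqrt{(j+2m)!}},\qquad\text{which satisfies}\quad\operatorname{tr}F_{j+2,m}=F_{j,m+1}.\tag{2}$$
Thus $f_{p,0}=T_p$. Every flattening of $f_{j,m}$ has rank at most $R$, because its rows are the images of derivatives of $f$ under one linear map.

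For any array, define
$$A_j(t)=\sum_m\lambda_{j,m}\,t^{j+2m}A_{j,m},\qquad\lambda_{j,m}^2=\binom{j+2m}{j}\binom{2m}{m}4^{-m}.\tag{3}$$
Note that $\frac1{2m+1}\le\lambda_{j,m}^2\le2^{j+2m}$ and $\lambda_{0,m}\le1$. For a polynomial $F$, Taylor expansion gives $F_j(t)=t^j\,\mathrm E[\nabla^jF(tg)]/\sqrt{j!}$. These are its Hermite coefficients. If $\mathbf h_j$ is the normalized Hermite tensor, then
$$F(tg)=\sum_j\langle F_j(t),\mathbf h_j(g)\rangle,\qquad\mathrm E[F(tg)^2]=\sum_j\|F_j(t)\|^2.\tag{4}$$

We use two standard facts.

* *Interpolation* [13, Lemma 19]. Each coefficient of a univariate polynomial of degree at most $2d$ is a linear combination, with weights of size $2^{O(d)}$, of its values at $2d+1$ equally spaced points of $[1-c,1]$.
* *Hypercontractivity* [20]. A polynomial of degree $O(d)$ in Gaussian variables has $L^8$ norm at most $2^{O(d)}$ times its $L^2$ norm.

**Parameters.** Let $K=(nR2^d)^{C_0}$ for a large constant $C_0$. Whenever we bound a quantity of size $\mathrm{poly}(n,R,2^d)$ by $K$, that polynomial does not depend on $C_0$. Set
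$$R_1=4^{d+1}R^2,\quad\theta=K^{-4},\quad\beta=K^{-5},\quad\alpha=K^{-8},\quad\eta=K^{-15}.$$

### 1.6 Measuring the residual

Our hypotheses are arrays of trains, and they need not be symmetric. The first lemma lets us evaluate them.

**Lemma 5.** *Let $q\ge4d^2$. Given $g$, one can sample a standard Gaussian $u\in\mathbb R^{qn}$ of which $g$ is a linear function. There is a linear map $\Psi$, from tensors of order $j\le2d$ to polynomials of degree $j$ in $u$, with these properties.*

1. *If $A$ is a train of width $w$, then $\Psi(A)$ can be evaluated in time $\mathrm{poly}(n,q,w)$.*
2. *If $A$ is symmetric, then $\Psi(A)=\langle A,\mathbf h_j(g)\rangle$ exactly.*
3. *Images of tensors of different orders are orthogonal. For $A,A'$ of order $j$,*
$$\big|\mathrm E[\Psi(A)\Psi(A')]-\langle A,A'\rangle\big|\le(2j^2/q)\|A\|\|A'\|.$$

Call an array $H$ *consistent* if, for all indices and all swaps $\pi$ of adjacent positions,
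$$\|H_{j,m}-\pi H_{j,m}\|\le\beta,\qquad\|\operatorname{tr}H_{j+2,m}-H_{j,m+1}\|\le\beta.\tag{5}$$

**Lemma 6.** *If $H$ is consistent, there is a polynomial $h$ of degree at most $d$ with $\|h-H\|\le2n^2\beta$ and $h(0)=H_{0,0}$.*

Call $H$ *admissible* if it is consistent, its entries are trains of width at most $R$, and $\|f-H\|\le3$. For admissible $H$ we write
$$E=f-H,\qquad e=f-h.$$
Then $\|e\|\le4$. The polynomial $h$ is used only in the analysis.

**Lemma 7.** *Let $C$ be a unit train of order $j$. With probability $\ge1-\delta$, in time polynomial in $K$, $\sigma$, $\log(1/\delta)$ and the widths involved, one can estimate:*

*(a) $\langle C,f_{j,m}\rangle$ to within any $\tau>0$, with a further factor $\mathrm{poly}(1/\tau)$ in the time, given an array of trains $H^0$ with $\|f-H^0\|\le1$;*

*(b) $\langle C,(e^2)_{j,m}\rangle$ to within $2^{O(d)}n^2\beta$, given an admissible $H$, provided $j\ge1$.*

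These three lemmas are proved in Appendix A.

### 1.7 Following the trace of the square

In this section and the next, $H$ is admissible. By the Leibniz rule, each of the $j$ derivatives in $\nabla^j\Delta^m(e\cdot e)$ can be distributed between the factors in two ways, and each Laplacian in four ways. Hence $(e^2)_{j,m}$ is a sum of at most $2^j4^m\le4^d$ tensors of the form
$$\kappa\sum_{v\in[n]^l}e_{|S|+l,\,a}[i_S,v]\;e_{j-|S|+l,\,b}[i_{S^c},v],\qquad S\subseteq[j],\quad a+b+l=m.\tag{6}$$
Here $\kappa=\binom{j+2m}{|S|+l+2a}^{-1/2}\le1$, and entries of $e$ beyond degree $d$ are zero.

**Lemma 8.** *Every flattening of $(e^2)_{j,m}$ is within $K\beta$ of a matrix of rank at most $R_1$.*

*Proof.* Each $E_{j,m}^{(p)}$ has rank at most $2R$. Since $e_{j,m}$ is symmetric, *all* of its flattenings are within $2n^2\beta$ of rank $2R$.

Let $O$ be the set of row positions, and consider one term (6). Flatten its first factor along $S\cap O$ and project onto the top $2R$ left singular vectors. Do the same to the second factor along $S^c\cap O$. All columns of the term now lie in a tensor product of two spaces of dimension at most $2R$. The norm of a contraction is at most the product of the norms, so the term has changed by at most $16n^2\beta$. Summing over the terms proves the lemma. □

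Fix $N\in\{1,\dots,d\}$. For $0\le p\le N$, let $P_p$ be $(e^2)_{2p,N-p}$, viewed as a matrix whose odd positions index rows and whose even positions index columns. By (2), the partial trace of $P_p$ over its last tensor factor is $P_{p-1}$.

> Algorithm **Follow the trace**.
> Input: an admissible $H$, and $N\le d$.
>
> 1. Let $V_0=\mathbb R$.
> 2. For $p=1,\dots,N$:
>    - (a) Estimate $Y_p=(\Pi_{p-1}\otimes I)P_p(\Pi_{p-1}\otimes I)$, as a matrix on $V_{p-1}\otimes\mathbb R^n$, to Euclidean error $K\beta$.
>    - (b) Let $V_p$ be spanned by the top $R_1$ left singular vectors of the estimate, or by all of them if there are fewer.
> 3. Output $W=\Pi_N$, as a train of order $2N$ with row and column indices interleaved.

The matrix $Y_p$ has at most $nR_1$ rows. Each entry is the inner product of $(e^2)_{2p,N-p}$ with two interleaved unit trains. So Lemma 7(b) implements step 2(a) in polynomial time.

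**Lemma 9.** *The output satisfies $\|W\|\le\sqrt{R_1}$ and $\big|\langle W,(e^2)_{2N,0}\rangle-(e^2)_{0,N}\big|\le K^{-3}$.*

*Proof.* The first claim holds because $W$ is a projection of rank at most $R_1$. By Lemma 8, the estimate $\tilde Y_p$ is within $2K\beta$ of rank $R_1$. Hence $\|Q_p\tilde Y_p\|\le2K\beta$ and $\|Q_pY_p\|\le3K\beta$. Now
$$\operatorname{Tr}(\Pi_{p-1}P_{p-1})=\operatorname{Tr}\big((\Pi_{p-1}\otimes I)P_p\big)=\operatorname{Tr}(\Pi_pP_p)+\operatorname{Tr}(Q_pY_p).$$
The last term has magnitude at most $\|Q_p\|\,\|Q_pY_p\|\le3K\beta\sqrt{nR_1}$. Summing over $p\le d$ gives a total error of at most $K^2\beta=K^{-3}$. □

The losses in the $d$ steps add. Losing even a factor $\sqrt R$ at each step would have cost $R^{d/2}$.

### 1.8 From the square back to the residual

The tensor $(e^2)_{2N,0}$ has no contracted indices. So $W$ is correlated with a product of two coefficient tensors of $e$, and we can look for one factor among the marginals of $W$.

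> Algorithm **Extract a factor**.
> Input: an admissible $H$.
>
> For each $N\in\{1,\dots,d\}$, compute $W$ as above. For each $S\subseteq[2N]$ of size $j\in\{1,\dots,d\}$, build a new chain as follows.
>
> 1. For $p=1,\dots,j$, let $\Gamma_p$ be the flattening of $W$ along the first $p$ positions of $S$. Let $V_p$ be spanned by the left singular vectors of $(\Pi_{p-1}\otimes I)\Gamma_p$ whose singular values exceed $\theta$.
> 2. Output an orthonormal basis of $V_j$.

We have $\dim V_p\le R_1/\theta^2\le K^{10}$. In an orthonormal basis of $V_{p-1}\otimes\mathbb R^n$, each row of $(\Pi_{p-1}\otimes I)\Gamma_p$ is a contraction of two trains. Their Gram matrix, and hence $V_p$, can be computed in time $\mathrm{poly}(K)$.

**Lemma 10.** *Suppose that $|f(0)-H_{0,0}|\le\eta$ and $\|E\|>1/2$. Then some output $C$, of some order $j$, has $|\langle C,E_{j,0}\rangle|\ge\alpha$.*

*Proof.* We have $\|e\|\ge1/4$. By interpolation, (3) and (4), some $t\in[1-c,1]$ has $\mathrm E[e(tg)^2]\ge2^{-O(d)}$. Applying (3) to $e^2$ gives
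$$\mathrm E[e(tg)^2]=e(0)^2+\sum_{N=1}^d\lambda_{0,N}\,t^{2N}(e^2)_{0,N}.$$
Since $|e(0)|\le\eta$, some $N\ge1$ has $|(e^2)_{0,N}|\ge2/K$. For this $N$, Lemma 9 gives $|\langle W,(e^2)_{2N,0}\rangle|\ge1/K$.

Write $A\otimes_SA'$ for the tensor product with $A$ placed on the positions $S$. By (6) with $m=0$, there is a set $S$, of size $j$ say, such that
$$|\langle W,\ e_{j,0}\otimes_Se'\rangle|\ge K^{-2},\qquad e'=e_{2N-j,0}.$$
By exchanging the factors we may assume $j\ge1$, and necessarily $j\le d$. Replacing $e_{j,0}$ by $E_{j,0}$ changes the left side by at most $8n^2\beta\sqrt{R_1}\le K^{-4}$.

Consider the chain built for this $S$. The matrix $Q_p\Gamma_p$ has operator norm at most $\theta$. The flattening of $E_{j,0}\otimes_Se'$ along the first $p$ positions of $S$ has rank at most $2R$ and norm at most $12$. Its nuclear norm is therefore at most $12\sqrt{2R}$, and
$$\big|\langle W,\ ((Q_p\otimes I)E_{j,0})\otimes_Se'\rangle\big|\le12\theta\sqrt{2R}.$$
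By (1), replacing $E_{j,0}$ by $\Pi_jE_{j,0}$ costs at most $12d\theta\sqrt{2R}\le K^{-3}$. It follows that
$$4\sqrt{R_1}\,\|\Pi_jE_{j,0}\|\ge|\langle W,\ (\Pi_jE_{j,0})\otimes_Se'\rangle|\ge K^{-2}/2.$$
Thus $\|\Pi_jE_{j,0}\|\ge K^{-3}$. One of the at most $K^{10}$ basis vectors of $V_j$ has correlation at least $K^{-8}=\alpha$. □

### 1.9 Fitting at bounded rank

For each $(j,m)$ and each $1\le p\le j$, we keep a list of unit trains of order $j-p$, called *tests*.

> Algorithm **Fit**.
> Input: the lists of tests.
>
> For each $(j,m)$, with $T=f_{j,m}$, build a chain as follows.
>
> 1. For $p=1,\dots,j$, let $X_p$ have one column $(\Pi_{p-1}\otimes I)T^{(p)}b$ for each test $b$ in list $(j,m,p)$. Estimate $X_p$ to error $\eta$. Let $V_p$ be spanned by the left singular vectors of the estimate for its $R$ largest nonzero singular values, or for all of them if there are fewer.
> 2. Let $H_{j,m}\in V_j$ be an estimate of $\Pi_jT$ with error at most $\eta$.

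All the estimates are of the kind given by Lemma 7(a). The output has width at most $R$, however long the lists are.

To *record* a unit train $C$ at $(j,m)$ is to append the right singular vectors of $C^{(p)}$ to list $(j,m,p)$, for every $p$. Define the potential
$$\Phi=\sum_{j,m,p}\log\det\Big(I+\eta^{-2}\sum_bv_bv_b^{\top}\Big),\qquad v_b=f_{j,m}^{(p)}\,b,$$
where $b$ ranges over list $(j,m,p)$.

**Lemma 11.** *Let $H$ be the output of Fit. Let $C$ be a unit train of width at most $K^{10}$ with $|\langle C,f_{j,m}-H_{j,m}\rangle|\ge\alpha/2$. Recording $C$ at $(j,m)$ increases $\Phi$ by at least $\log2$.*

*Proof.* Since $X_p$ has rank at most $R$, the $(R+1)$st singular value of its estimate is at most $\eta$. Hence $\|Q_pX_p\|_{\rm op}\le2\eta$.

We have $|\langle C,(I-\Pi_j)T\rangle|\ge\alpha/4$. By (1), some $p$ has $|\langle C,(Q_p\otimes I)T\rangle|\ge\alpha/(4d)$. The singular values of $C^{(p)}$ sum to at most $K^5$. So one of its right singular vectors $b'$ gives a vector $v=T^{(p)}b'$ with
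$$\|Q_pv\|\ge\frac{\alpha}{4dK^5}\ge3\eta.$$

Let $z=Q_pv/\|Q_pv\|$, and let $G=\eta^2I+\sum_bv_bv_b^\top$, summed over the old tests. The vectors $Q_pv_b$ are the columns of $Q_pX_p$, so $z^\top Gz\le5\eta^2$. By Cauchy–Schwarz,
$$v^\top G^{-1}v\ge\frac{(z\cdot v)^2}{z^\top Gz}\ge\frac95.$$
Appending $b'$ multiplies the determinant by $1+v^\top G^{-1}v>2$. The other new tests cannot decrease $\Phi$. □

### 1.10 The learning algorithm

> Algorithm **Halve the error**.
> Input: an array $H^0$ of trains of width at most $R$, with $\|f-H^0\|\le1$.
>
> Start with empty lists, and repeat:
>
> 1. Run Fit to obtain $H$.
> 2. Take as *candidates* all tensors $H_{j,m}-H^0_{j,m}$ and $H_{j,m}-\pi H_{j,m}$. For each $Z=\operatorname{tr}H_{j+2,m}-H_{j,m+1}$, also take $Z$ and $Z\otimes I$.
> 3. If $H$ is consistent and $\|H-H^0\|\le2$, add the outputs of Extract a factor to the candidates.
> 4. Normalize the nonzero candidates. For each candidate $C$ of order $j$, and each $m$, estimate $\langle C,f_{j,m}-H_{j,m}\rangle$ to within $\alpha/4$.
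> 5. If some estimate has magnitude at least $3\alpha/4$, record one such $C$ at its $(j,m)$. Otherwise output $H$.

**Lemma 12.** *If all estimates are accurate, this algorithm stops after $\mathrm{poly}(d,R,\log(K+\|f\|))$ rounds, and its output satisfies $\|f-H\|\le1/2$.*

*Proof.* Every candidate has width at most $K^{10}$, and a recorded candidate has true correlation at least $\alpha/2$. Each determinant in $\Phi$ involves vectors from a space of dimension at most $R$. After $\ell$ recordings, Lemma 11 gives
$$\ell\log2\le\Phi\le(d+1)^3R\,\log\big(1+\ell K^{10}\|f\|^2/\eta^2\big).$$
This bounds the number of rounds.

It remains to show that if $E=f-H$ has $\|E\|>1/2$, then some normalized candidate has correlation at least $\alpha$ with an entry of $E$. There are four cases.

* Suppose that $\|H_{j,m}-H^0_{j,m}\|>2$. Since $\|f-H^0\|\le1$, this difference has correlation at least $1$.
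* Suppose that $D=H_{j,m}-\pi H_{j,m}$ has norm greater than $\beta$. We have $\langle D,f_{j,m}\rangle=0$ and $\langle D,H_{j,m}\rangle=\|D\|^2/2$. So $D$ has correlation at least $\beta/2$.
* Suppose that some $Z$ has norm greater than $\beta$. By (2), $\|Z\|^2=\langle Z,E_{j,m+1}\rangle-\langle Z\otimes I,E_{j+2,m}\rangle$. So $Z$ or $Z\otimes I$ has correlation at least $\beta/(2\sqrt n)$.
* Otherwise $H$ is admissible and step 3 is run. Fit ensures $|f(0)-H_{0,0}|\le\eta$, so Lemma 10 applies. □

**Theorem 13.** *Given a scale oracle, one can find an array $H$ of trains of width at most $R$ with $\|f-H\|\le\epsilon$, within the time and failure probability of Theorem 1. Moreover, for every $t\in(0,3/2]$, the predictor $\sum_j\Psi(H_j(t))$ approximates $f(tg)$ with mean squared error at most $\epsilon^2$.*

*Proof.* Inverting the Hermite expansion gives $f_{p,0}=\sum_m(-1)^m\lambda_{p,m}\operatorname{tr}^mf_{p+2m}(1)$. Hence $\|f\|\le(4n)^dB$. Start with $H=0$ and the error bound $M=(4n)^dB$.

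Divide the labels and $H$ by $M$, run Halve the error, and scale back. This replaces $M$ by $M/2$. Repeat until $M\le2^{-C_1d}\epsilon$, for a large constant $C_1$. There are $O(d\log n+\log(B/\epsilon))$ stages. In each stage the rescaled noise level is at most $2^{O(d)}\sigma/\epsilon$, and the rescaled $\|f\|$ enters the running time only through its logarithm. Each estimate uses fresh examples, so a union bound controls the failure probability.

By Lemma 5 and (4), the error of the predictor is $\sum_j\Psi((f-H)_j(t))$. Its $L^2$ norm is at most $2^{O(d)}M\le\epsilon$. □

Gaussian examples provide a scale oracle for homogeneous targets, so Theorem 1 follows.

## 2 Part II: Learning from diversity of scale

### 2.1 Intuition

Suppose that $e$ is not homogeneous. At a single scale, a Hermite coefficient of $e^2$ is a sum of partial traces from several degrees, and these can cancel. In (3) the degrees carry different powers of $t$, so a range of scales separates them. The same role is played by a range of biases in [13] and in the multiple-oracle model of Arpe and Mossel [2].

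### 2.2 Algorithm

We obtain a scale oracle by rejection sampling, following the Boolean argument of [13].

**Lemma 14.** *For $t\in[1-c,1]$, the densities satisfy $\gamma_t(x)\le6n\rho_c(x)$ for all $x$.*

*Proof.* For $t'\in[t,t+c/n]$ we have $\gamma_t(x)\le(t'/t)^n\gamma_{t'}(x)\le3\gamma_{t'}(x)$. These values of $t'$ carry a $1/(2n)$ fraction of the mixture. □

*Proof of Theorem 3.* Keep each example with probability $\gamma_t(x)/(6n\rho_c(x))$. This is a scale oracle that uses $6n$ examples per call on average. Apply Theorem 13. To predict at $x\sim\rho_c$, draw $t$ from its conditional distribution given $x$, and use the predictor for that scale. Given $t$, the vector $x/t$ is standard Gaussian, so the error bound carries over. □

### 2.3 Limits

The lower bound rests on a univariate polynomial for which squaring, and any other low power, reveals nothing.

**Lemma 15.** *For every $\ell\ge2$ there is an even polynomial $\varphi$ such that, for $z\sim N(0,1)$, $\varphi(z)$ has mean $0$ and variance $1$, and*
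$$\mathrm E[\varphi(z)^m\,\mathrm{He}_l(z)]=0\qquad\text{for }0\le m\le\ell,\ 1\le l\le3\ell.$$

The hard target in Theorem 4(a) is a normalized sum of copies of $\varphi$ in hidden orthogonal directions. For (b), we make it homogeneous using powers of a quadratic form that is nearly constant on Gaussian inputs. The argument uses the hidden-direction method of Diakonikolas, Kane and Stewart [11]. Damian *et al* [6] construct nonpolynomial link functions with similar vanishing moments. The proofs are in Appendix B.

## 3 Conclusions

For homogeneous polynomials of logarithmic degree, random Gaussian examples suffice for learning by the partial derivative method. A small constant variation in scale extends this to inhomogeneous polynomials. We have not optimized the exponents, which are large. It remains open whether the factor $2^{O(d)}$ can be avoided for noiseless labels, and whether Theorem 1 holds over all centered log-concave distributions.

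## A Analysis of the estimators

*Proof of Lemma 5.* Draw independent standard Gaussians $u'_{a,i}$ for $a\in[q]$, $i\in[n]$, and set
$$u_{a,i}=u'_{a,i}-\frac1q\sum_bu'_{b,i}+\frac{g_i}{\sqrt q}.$$
Then $u$ is standard Gaussian and $g_i=q^{-1/2}\sum_au_{a,i}$.

Order the pairs $(a,i)$ lexicographically. For $\nu\in\mathbb N^{q\times n}$, let $\iota(\nu)$ be the word obtained by passing through the pairs in order and writing the letter $i$ exactly $\nu_{a,i}$ times. Define
$$\Psi(A)=\sqrt{j!}\;q^{-j/2}\sum_{|\nu|=j}A[\iota(\nu)]\prod_{a,i}\frac{\mathrm{He}_{\nu_{a,i}}(u_{a,i})}{\nu_{a,i}!}.$$

For a train, this sum is computed by dynamic programming. We pass through the pairs, keeping one row vector for each possible number of letters written so far. This proves (1).

For $A=w^{\otimes j}$, the Hermite generating function shows that $\Psi(A)/\sqrt{j!}$ is the coefficient of $s^j$ in
$$\prod_{a,i}\exp\Big(\frac{sw_iu_{a,i}}{\sqrt q}-\frac{s^2w_i^2}{2q}\Big)=\exp\Big(s\,w\cdot g-\frac{s^2\|w\|^2}2\Big).$$
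This coefficient is $\langle A,\mathbf h_j(g)\rangle/\sqrt{j!}$. Such tensors span the symmetric tensors, which proves (2).

Hermite products with different $\nu$ are orthogonal. So different orders are orthogonal, and for equal orders
$$\mathrm E[\Psi(A)\Psi(A')]=\sum_\iota\omega(\iota)A[\iota]A'[\iota],\qquad\omega(\iota)=\frac{j!}{q^j}\sum_{\nu:\,\iota(\nu)=\iota}\frac1{\nu!}.$$
Given $\iota$, each $\nu$ is determined by a nondecreasing sequence $a_1,\dots,a_j$ in $[q]$. Every strictly increasing sequence occurs, with $\nu!=1$. The last sum therefore lies between $\binom qj$ and $\binom{q+j-1}j$. This gives $(1-j/q)^j\le\omega(\iota)\le(1+j/q)^j$, and (3) follows. □

*Proof of Lemma 6.* Every permutation is a product of at most $d^2$ adjacent swaps. So the symmetrized array $\bar H$ satisfies $\|\bar H-H\|\le d^2\beta$, and
$$\|\operatorname{tr}\bar H_{j+2,m}-\bar H_{j,m+1}\|\le3\sqrt n\,d^2\beta.$$

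On symmetric tensors, the adjoint of $\operatorname{tr}$ is $Z\mapsto\mathrm{Sym}(Z\otimes I)$. Sort the placements of $I$ by whether they share two, one or no positions with the last pair. For $Z$ of order $j\le d-2$, this gives
$$\|\mathrm{Sym}(Z\otimes I)\|^2=\frac{(n+2j)\|Z\|^2+\binom j2\|\operatorname{tr}Z\|^2}{\binom{j+2}2}\ge\|Z\|^2,$$
because $n\ge d^2$. Hence every symmetric $Z$ is the trace of a symmetric tensor of norm at most $\|Z\|$.

Now correct $\bar H$ from the lowest orders upward. Put $h_{j,m}=\bar H_{j,m}$ for $j\le1$. Given $h_{j,m+1}$, let $h_{j+2,m}$ be the symmetric tensor nearest to $\bar H_{j+2,m}$ whose trace is $h_{j,m+1}$. The distance from $\bar H$ grows by at most $3\sqrt n\,d^2\beta$ in each of at most $d/2$ steps. Thus $\|h-H\|\le2d^3\sqrt n\,\beta\le2n^2\beta$. The result is the array of the polynomial $\sum_p\langle h_{p,0},x^{\otimes p}\rangle/\sqrt{p!}$. □

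*Proof of Lemma 7.* Fix an interpolation point $t$, and draw an example $(tg,y)$.

**Part (a).** Let $E^0=f-H^0$. By Lemma 5(2) and (4), the computable quantity $r=y-\sum_i\Psi(H^0_i(t))$ equals $\sum_i\Psi(E^0_i(t))+\xi$. By Lemma 5(3),
$$\big|\mathrm E[r\,\Psi(C)]-\langle C,E^0_j(t)\rangle\big|\le2^{O(d)}/q.$$
By hypercontractivity, $r\,\Psi(C)$ has $L^2$ norm at most $2^{O(d)}(1+\sigma)$. With $q$ polynomially large, a median of sample means estimates $\langle C,E_j^0(t)\rangle$ to any inverse polynomial accuracy. Interpolation in (3) gives $\langle C,E^0_{j,m}\rangle$, losing a factor $2^{O(d)}$. Finally, add the known number $\langle C,H^0_{j,m}\rangle$.

**Part (b).** Now let $r=y-\sum_i\Psi(H_i(t))$. Then
$$r=e(tg)+s+\xi,\qquad s=\sum_i\Psi\big((h-H)_i(t)\big).$$
The $L^8$ norms of $e(tg)$ and $s$ are at most $2^{O(d)}$ and $2^{O(d)}n^2\beta$ respectively. The noise contributes nothing to $\mathrm E[r^2\Psi(C)]$, since it is independent and centered, and $\mathrm E[\Psi(C)]=0$ for $j\ge1$. Apply (4) and Lemma 5 to $e^2$, and Hölder's inequality to the terms containing $s$. This gives
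$$\big|\mathrm E[r^2\Psi(C)]-\langle C,(e^2)_j(t)\rangle\big|\le2^{O(d)}(n^2\beta+1/q).$$
The $L^2$ norm of $r^2\Psi(C)$ is at most $2^{O(d)}(1+\sigma)^2$. Take $q\ge1/\beta$, estimate the mean to within $\beta$, and interpolate as before. □

## B Formal proofs for Part II

### B.1 Proof of Lemma 15

Let $\mathcal X$ be the space of even functions in $L^{2\ell}$ of the Gaussian measure. For these functions, the conditions with $l$ odd or $m=0$ hold automatically. Let $\Lambda(\varphi)$ be the vector of the remaining moments. The map $\Lambda$ is continuously differentiable on $\mathcal X$.

Lyapunov's convexity theorem says that the range of a finite nonatomic vector measure is convex. We can therefore split $[0,\infty)$ into $\ell$ sets that share equally the Gaussian integral of each even $\mathrm{He}_l$ with $0\le l\le3\ell$. Let $\varphi_0$ be the even function taking the values $1,\dots,\ell$ on these sets. Then $\Lambda(\varphi_0)=0$.

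The derivative of $\Lambda$ at $\varphi_0$ is onto. Otherwise a nontrivial sum $\sum c_{m,l}\,m\,\varphi_0^{m-1}\mathrm{He}_l$ would vanish almost everywhere. Restricting to each level set would give $\sum_mc_{m,l}\,m\,v^{m-1}=0$ for $v=1,\dots,\ell$ and every $l$. This forces all $c_{m,l}=0$.

Even polynomials are dense in $\mathcal X$. So the derivative is bijective on some finite-dimensional space $\mathcal Y$ of even polynomials. By the implicit function theorem, every $\varphi_1$ near $\varphi_0$ has a small correction $\psi\in\mathcal Y$ with $\Lambda(\varphi_1+\psi)=0$. Take $\varphi_1$ to be an even polynomial, so close to $\varphi_0$ that $\varphi_1+\psi$ is nonconstant. Affine changes of value preserve the conditions, so we may normalize the mean and variance. □

### B.2 Proof of Theorem 4

We may take $L$ to be a positive integer, and constants here may depend on it. Let $\ell=16L+9$. Take $\varphi$ from Lemma 15, and let $d$ be its degree. Put $N=\lfloor n^{1/4}\rfloor$ and
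$$F(z)=N^{-1/2}\sum_{r=1}^N\varphi(z_r).$$
Let $U$ be a uniformly random $n\times N$ matrix with orthonormal columns $u_r$.

In (a), the target is $f_U(x)=F(U^\top x)$. In (b), it is $f_U(x,x')=s^dF(U^\top x/s)$, where $s=\|x'\|/\sqrt n$. Since $\varphi$ is even, this is a polynomial of the required form. Except with probability $e^{-\Omega(\sqrt n)}$, we have $|s-1|\le1/N$.

Condition on the scale in (a), and on such an $x'$ in (b). In both cases the label is
$$y=aF(\tau z)+\xi,\qquad z=U^\top g,\qquad|\tau-1|\le2/N,\quad a=1+o(1).$$
Let $\mathrm E_U$ denote expectation under this law. Let $\mathrm E_0$ denote expectation when $g$ and $y$ are independent with the same marginals. The latter does not depend on $U$. We claim that every query $Q$ satisfies, on average over $U$,
$$|\mathrm E_UQ-\mathrm E_0Q|=O\big(N^{(1-\ell)/2}\big).\tag{7}$$

The label has bounded second moment, and so bounded moments of every fixed order. Thus $\Pr[|y|>N]=O(N^{-\ell})$, and we may assume that $Q$ vanishes for $|y|>N$. Let $p(y)$ be the density of $y$, and let $b_j(y)=\mathrm E[\mathbf h_j(z)\mid y]$. Let $\hat Q_j(y)$ be the Hermite coefficients of $Q$ as a function of $g$, so that $\sum_j\|\hat Q_j(y)\|^2\le1$. Then
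$$\mathrm E_UQ-\mathrm E_0Q=\int_{-N}^Np(y)\sum_{j\ge1}\big\langle(U^\top)^{\otimes j}\hat Q_j(y),\,b_j(y)\big\rangle\,dy.$$

**Low degrees.** Let $m\le\ell$ and $1\le l\le\ell$. For $k\le\ell$, consider the $k$th derivative of $\mathrm E[\varphi(\tau z_1)^m\mathrm{He}_l(z_1)]$ at $\tau=1$. Integration by parts writes it as $\mathrm E[\varphi^mP]$, where $P$ is a polynomial of degree at most $l+2k\le3\ell$. The case $m=0$ shows that $P$ has mean zero. By Lemma 15 all these derivatives vanish, so the moment is $O(N^{-\ell-1})$. Taylor's theorem now gives, for real $\omega$,
$$\Big|\mathrm E\big[e^{i\omega a\varphi(\tau z_1)/\sqrt N}\,\mathrm{He}_l(z_1)\big]\Big|=O\big((1+|\omega|)^{\ell+1}N^{-(\ell+1)/2}\big).$$

Expand $b_1,\dots,b_\ell$ in the orthonormal basis of Hermite products. There are $O(N^k)$ products involving exactly $k$ coordinates, for $1\le k\le\ell$. For each of them, the Fourier transform of $p$ times its coefficient factorizes over the coordinates. It is bounded by $e^{-\omega^2/2}$ times $k$ factors of the above size. By Plancherel's theorem,
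$$\int p(y)^2\sum_{j=1}^\ell\|b_j(y)\|^2\,dy=O(N^{-\ell}).$$
By Cauchy–Schwarz on $[-N,N]$, these degrees contribute $O(N^{(1-\ell)/2})$.

**High degrees.** Since $p(y\mid z)\le1/2$, Parseval's identity gives
$$\int_{-N}^Np(y)\sum_j\|b_j(y)\|^2\,dy=\int_{-N}^N\frac{\mathrm E_z[p(y\mid z)^2]}{p(y)}\,dy\le N.$$
The operator norm of $\mathrm E[(UU^\top)^{\otimes j}]$ is nonincreasing in $j$. At $j=\ell$ it is at most the Euclidean norm. With $U'$ an independent copy of $U$, the square of that norm is
$$\mathrm E\Big[\Big(\sum_{r,r'}(u_r\cdot u'_{r'})^2\Big)^\ell\Big]=O\big((N^2/n)^\ell\big)=O(N^{-2\ell}).$$
So for $j>\ell$, the average of $\|(U^\top)^{\otimes j}\hat Q_j\|^2$ is $O(N^{-\ell})\|\hat Q_j\|^2$. By Cauchy–Schwarz, these degrees also contribute $O(N^{(1-\ell)/2})$. This proves (7).

**Conclusion.** The bound in (7) is $O(n^{-2L-1})$, and it survives averaging over the conditioning. Answer every query by $\mathrm E_0$. By Markov's inequality and a union bound, all $n^L$ answers are valid with probability $1-o(1)$ over $U$. The resulting hypothesis is independent of $U$.

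Under the conditioning, $f_U$ has variance $1+o(1)$. Its covariance with $f_{U'}$ has magnitude $O(N^{-1}\sum_{r,r'}|u_r\cdot u'_{r'}|)$, whose expectation is $O(N/\sqrt n)=o(1)$. Hence $f_U$ and $f_{U'}$ are at $L^2$ distance at least $1$ with probability $1-o(1)$. A fixed hypothesis is therefore at distance less than $1/2$ from $f_U$ with probability only $o(1)$. □
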